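\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}\par\noindent}

\title{Solving three player Kuhn poker with arbitrary ranges\\ to high precision is PPAD-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study full street, three player Kuhn poker with $N$ cards, in which each player has her own range, that is, her own weighting of the cards. Each player receives one card, dealt without replacement, and there is a single bet size and no raising. We prove that, for every fixed rational pot size $P>0$, finding an $\eps$-equilibrium is PPAD-complete when the ranges and $\eps$ are given in binary. We also prove that the number of connected components of equilibrium solutions, maximised over ranges, is $2^{\Theta(N)}$. Both lower bounds use very uneven ranges, and the first uses an exponentially small $\eps$. The complexity comes from the choice of which weak cards to bluff with. For suitable ranges, this choice is governed in every equilibrium by a piecewise linear difference equation in the plane, and the ranges can make that equation evaluate any Boolean circuit.
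\end{abstract}

\section{Introduction}\label{sec_intro}
In \cite{B2}, following \cite{B1}, Billingham found all of the equilibrium solutions of a simplified version of full street, three player Kuhn poker. Although the deck has only four cards, three solutions can coexist, and they depend on the pot size in an irregular way. With the usual rules and nine cards, his numerical results show up to twenty four coexisting solutions, \cite{B3}. This raises two questions. How many equilibrium solutions can a game with such simple rules have? Can one of them always be found efficiently, as it can by linear programming when there are two players, \cite{KMS}?

Three player Kuhn poker was introduced in \cite{AS}, and a family of its solutions was found in \cite{SGS}. It is still a test problem for exact and approximate solvers, \cite{G1,G2}. The PPAD-completeness of general games, \cite{DGP,CDT}, does not tell us how hard it is, because those reductions choose the payoffs. In Kuhn poker the payoffs and the betting tree are fixed and the cards are linearly ordered. We allow ourselves to choose only the players' ranges, which are the data that earlier streets pass to the final street of a real hand. As far as we know, neither a hardness result nor an exponential lower bound on the number of solutions was previously available for this game. We prove both.

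Our ranges keep the roles that the cards have in \cite{B2}: J gives up, Q bluffs, K catches bluffs and A bets for value. The main change is that Q is split into many rare cards of adjacent rank. Bluff-catching fixes how often each player bluffs in total, but not which of these cards she uses.

We reduce from the two dimensional fixed point problem of Chen and Deng, \cite{CD}, and use the device of averaging over nearby samples from \cite{DGP}. The closest earlier reductions are those of Mehta for games of constant rank, \cite{Mehta}, and of Deligkas, Fearnley and Savani for polymatrix games on a path, \cite{DFS}, who use arithmetic circuits of constant width. Poker gives us just two real variables and one kind of invertible operation. We keep two stacks of bits in the two variables, an idea due to Moore, \cite{Moore}, and undo each computation after using it, as Bennett does in \cite{Bennett}. Exponentially many equilibria are known in other restricted classes of game, for example those of rank one, \cite{vS}.

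Section~\ref{sec_rules} contains the rules and the two theorems. In Section~\ref{sec_eq} we construct the ranges and reduce the equilibrium conditions to a problem about bluffs, which becomes a difference equation in Section~\ref{sec_diff}. In Section~\ref{sec_fixed} we program this equation and complete the proofs.

\section{Three player Kuhn poker with ranges}\label{sec_rules}
The deck consists of $N$ linearly ordered cards. The \emph{range} of Player $i$ gives each card $c$ a weight $w_i(c)\geq0$. A deal $(c_1,c_2,c_3)$ of three distinct cards has probability proportional to $w_1(c_1)w_2(c_2)w_3(c_3)$, and we assume that this product is positive for some deal. Equal weights give the game of \cite{B3}.

The pot contains $P$ units. Players 1, 2 and 3 may in turn check or bet one unit. As soon as one of them bets, the other two, in cyclic order, call or fold. The highest unfolded card takes the pot and the bets. We treat the pot as money already paid, which changes each payoff by a constant. An \emph{$\eps$-equilibrium} is a set of betting and calling frequencies from which no player can gain more than $\eps$ in expectation by deviating. An equilibrium solution is a $0$-equilibrium.

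\begin{theorem}\label{thm_hard}
Fix a rational $P>0$. Given rational ranges and a rational $\eps>0$, all written in binary, it is PPAD-complete to find an $\eps$-equilibrium.
\end{theorem}

\begin{theorem}\label{thm_many}
Fix a rational $P>0$. There is a constant $c>0$ such that, for all large $N$, there are rational ranges on $N$ cards for which the set of equilibrium solutions has at least $2^{cN}$ connected components. For all ranges, there are at most $2^{O(N)}$ components.
\end{theorem}

The upper bounds are standard. Finding an approximate equilibrium of an extensive form game with perfect recall is in PPAD, \cite{DFP}. The equilibrium solutions are defined by $O(N)$ polynomial inequalities of bounded degree in $12N$ frequencies, and such a set has $2^{O(N)}$ components, \cite{PR}. The rest of the paper proves the lower bounds.

We call the part of the game in which Player $i$ is the bettor \emph{line $i$}. Her opponents are the \emph{first} and \emph{second responders}. A call that follows another call is an \emph{overcall}. A responder's \emph{calling frequency} always refers to her decision when nobody has yet called.

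\section{Equilibrium solutions}\label{sec_eq}
\subsection{The ranges}
Fix an integer $g\geq6$ with $g>3P+3$, and put $\mu=1-1/g$. Fix an integer $a\geq2$ with $\rho\equiv\mu^a\leq\frac14$, and put $\lambda=1/\rho$ and $m_3=1-2\rho$. Define $\gamma_{31}$ and $m_2$ by
\begin{equation}
\mu^{a-1}\left(1-\gamma_{31}/g\right)=2(1-\rho+\rho^2),\qquad 3\gamma_{31}=4-g-(g-5)m_2.\label{eq_const}
\end{equation}
The first equation gives $\gamma_{31}<-4g$, so $m_2>2$. These rational constants depend only on $P$. They are chosen so that a linear map in Section~\ref{sec_diff} has order six.

The deck is $J<J'<Q_0<\dots<Q_n<M<K<A$, and the ranges are given in Table~\ref{tab_ranges}. Here $\eta>0$ is small, the \emph{data} are numbers $\omega_i(k)\geq0$ and $U_i$, and $B_i=\sum_k\omega_i(k)-U_i$. We say that the data are \emph{admissible} if, for all $i$, $k$ and $k'$,
\begin{gather}
0<U_i<\omega_i(n),\label{eq_A1}\\
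\omega_2(k)>U_2,\qquad 3U_3\leq\omega_3(k)\leq2\omega_3(k'),\qquad 2(1+m_2)\sum_k\omega_1(k)\leq U_2.\label{eq_A2}
\end{gather}

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
Player & $J$ & $J'$ & $Q_k$ & $M$ & $K$ & $A$\\
\midrule
1 & $0$ & $1$ & $\eta^2\omega_1(k)$ & $2$ & $g-3$ & $\eta^2(P+1)B_1$\\
2 & $\frac12$ & $\frac12$ & $\eta^2\omega_2(k)$ & $m_2$ & $Pg(1+m_2)$ & $\eta^2(P+1)B_2$\\
3 & $1$ & $0$ & $\eta^2\omega_3(k)$ & $m_3$ & $\eta$ & $\eta^2(P+1)B_3$\\
\bottomrule
\end{tabular}
\caption{The ranges.}\label{tab_ranges}
\end{table}

A player's \emph{main cards} are those whose weight is positive and independent of $\eta$. Each player has at least two main cards below $K$. The \emph{catcher} is Player 2 in lines 1 and 3, and Player 1 in line 2. The catcher's $K$ has more than $P$ times the total weight of her other main cards.

We do not normalise the weights. The weight of a play is the weight of its deal times the probability of its actions. The \emph{value} of an action with a given card is its payoff summed over the opponents' possible pairs of cards, each pair being counted with its weight times the probability that the opponents play to that decision.

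Suppose for the moment that only main cards are dealt, that the opponents never bet, and that only $K$ calls. If the catcher calls with $K$ at frequency $d$, put
\[
e=w(K)\left\{P-(P+1)d\right\}/P,
\]
where $w(K)$ is her weight on $K$. In line 3, let $e'\leq g-3$ be the corresponding quantity for Player 1. Listing the pairs of distinct cards that the opponents can hold gives Table~\ref{tab_gain}.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Card & Line 1 & Line 2 & Line 3\\
\midrule
$J$ & -- & $m_3(1+e)$ & $1+m_2+(\frac12+m_2)e'+3e$\\
$J'$ & $m_2+\frac12m_3+(1+m_3)e$ & $2+(1+m_3)e$ & --\\
$Q_k$ & $m_2+m_3+(1+m_3)e$ & $2+m_3+(1+m_3)e$ & $2+m_2+(1+m_2)e'+3e$\\
$M$ & $e$ & $e$ & $e+e'$\\
\bottomrule
\end{tabular}
\caption{The value of betting minus the value of checking, divided by $P$, at leading order.}\label{tab_gain}
\end{table}

Every entry decreases as the calling frequencies increase. Set $e'=g-3$, and let $e_i^*$ be the value of $e$ that makes the $Q_k$ entry vanish in line $i$. By substitution, $e_i^*$ corresponds to a frequency $0<d<1$, and \emph{every other entry for line $i$ is negative at $e_i^*$}.

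At these frequencies, let $P\gamma_{ij}$ be the payoff of a bluff by Player $i$ when Player $j$ folds a $Q$, summed over the remaining player's main cards. Then
\begin{gather*}
\gamma_{12}=\gamma_{21}=1+m_3=2(1-\rho),\qquad\gamma_{13}=1+m_2+e_1^*,\\
\gamma_{23}=3+e_2^*\in(1,2),\qquad\gamma_{32}=g,\qquad\gamma_{31}=1+m_2+e_3^*.
\end{gather*}
The last of these agrees with (\ref{eq_const}).

\subsection{The bluffing problem}
Let $\beta_i(c)$ be $w_i(c)$ times Player $i$'s betting frequency with $c$, and let $u_i(c)=w_i(c)-\beta_i(c)$ be the weight with which she checks. Write
\[
(x_k,y_k,z_k)=\eta^{-2}\left(u_1(Q_k),u_2(Q_k),u_3(Q_k)\right).
\]
Put $X_k=\sum_{j<k}x_j$, and define $Y_k$ and $Z_k$ similarly. The \emph{bluffing problem} is to find $x_k\in[0,\omega_1(k)]$, $y_k\in[0,\omega_2(k)]$, $z_k\in[0,\omega_3(k)]$ and real offsets $o_1,o_2,o_3$ that satisfy two conditions.
\begin{enumerate}
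\item $X_{n+1}=U_1$, $Y_{n+1}=U_2$ and $Z_{n+1}=U_3$.
\item Player $i$'s $k$th variable equals $\omega_i(k)$ if $G_i(k)>0$, and equals $0$ if $G_i(k)<0$, where
\begin{align}
G_1(k)&=o_1+Y_k+Z_k+\gamma_{12}\omega_2(k)+\gamma_{13}\omega_3(k),\nonumber\\
G_2(k)&=o_2+X_k+Z_k+\gamma_{21}x_k+\gamma_{23}\omega_3(k),\label{eq_G}\\
G_3(k)&=o_3+X_k+Y_k+\gamma_{31}x_k+gy_k.\nonumber
\end{align}
\end{enumerate}
The partial sums measure showdown value, and the remaining terms measure the effect of holding a card that an opponent would have folded. In a \emph{$\delta$-solution}, the totals and the two conclusions in condition 2 need hold only to within $\delta$, and the hypotheses become $G_i(k)>\delta$ and $G_i(k)<-\delta$.

Let $\Lambda$ be an upper bound for $n+2$ and for all $\omega_i(k)$, $1/U_i$ and $1/(\omega_i(n)-U_i)$. In this section, the constants implied by $O$ and $\Theta$ lie between $\Lambda^{-C}$ and $\Lambda^C$, where $C$ depends only on $P$. A quantity written with $\Theta$ is positive. We assume that $\eta$ is smaller than a sufficiently high fixed power of $1/\Lambda$.

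\begin{proposition}\label{prop_poker}
For admissible data and $\eps=\eta^{10}$, every $\eps$-equilibrium gives an $O(\eta)$-solution of the bluffing problem. The offsets can be computed from the frequencies in polynomial time.
\end{proposition}

\begin{proof}
The deals have total weight $\Theta(1)$. Hence, if a player takes an action with total card weight $w$, and an alternative has value greater by $\Delta>0$, then $w\Delta=O(\eps)$. We use this to eliminate the other possibilities in turn. Note that the deals containing an $A$ or a $Q$ have weight $O(\eta^2)$.

\step{Step 1. $\beta_i(c)=O(\eta^2)$ for $c<K$, and $\beta_i(K)\leq\eta$.}
We treat lines 1, 2 and 3 in order, so that we may assume that the responders' main cards arrive with their full weights, up to $O(\eta)$.

By always calling with $K$, a responder gains at least $P+1$ on each play without an $A$ in which she folded it. The plays in which $K$ folds therefore have weight $O(\eta^2)$. Now let $c\in\{J,J',M\}$, and suppose inductively that the cards below $c$ are bet with total weight $O(\eta^2)$. Calls with cards below $c$ lose against all other bets, so the plays containing such a call also have weight $O(\eta^2)$. Apart from plays of weight $O(\eta^2)$, a bet with $c$ is thus always called by $K$ and never by a lower card.

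If $c$ is $J$ or $J'$, the weight of the catcher's $K$ shows that these bets earn at most $-\Theta(1)\beta_i(c)+O(\eta^2)$ in total. Checking and folding earns at least zero, so $\beta_i(c)=O(\eta^2)$.

If $c=M$, compare betting with the plan of checking and then calling any bet with probability $P/(P+1)$. This plan earns at least $P$ when the card is best, and loses at most $P/(P+1)$ otherwise. Apart from the exceptional plays, betting earns $P$ and loses $1$ in these two cases. The plan gains at least $\Theta(1)\beta_i(M)-O(\eta^2)$, so $\beta_i(M)=O(\eta^2)$.

Finally, suppose that $\beta_i(K)\geq\eta/2$. A call by the first responder with a card below $K$ then has value at most $-\Theta(\eta)$, so she makes such calls with weight $O(\eps/\eta)$. The same now follows for the second responder after a fold. If $i=1$ or $2$, Player 3 holds $A$ with weight $\Theta(\eta^2)$, and folds it only on plays of weight $O(\eps)$. Using the plan above with $K$ then gains at least $\Theta(\eta^3)-O(\eps/\eta)$, which is impossible. Thus $\beta_i(K)<\eta/2$ for $i=1,2$, whilst $\beta_3(K)\leq w_3(K)=\eta$.

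\step{Step 2. Main cards below $K$ have calling frequencies $O(\eta)$.}
We have just shown this when $\beta_i(K)\geq\eta/2$. Otherwise $u_i(K)\geq\eta/2$. By Step 1, a check is followed by a bet only with weight $O(\eta)$. The advantage of betting $K$ is therefore at least the weight of the opposing pairs that call, less $O(\eta)$. This weight must then be $O(\eta)$, which proves the claim for the first responder and hence for the second.

Steps 1 and 2 show that Table~\ref{tab_gain} is accurate to $O(\eta)$.

\step{Step 3. $\sum_k\beta_i(Q_k)\leq\eta^2(B_i+\eta)$, and $u_i(A)=O(\eps)$.}
If the inequality failed, a call with $K$ would win more from the $Q$s than it lost to $A$, and would have value at least $\Theta(\eta^3)-O(\eta^4)$ to the catcher. She would call with frequency $1-O(\eps/\eta^3)$. By Table~\ref{tab_gain}, the $Q$s would then be bet with weight $O(\eps)$, a contradiction.

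The $Q$s are therefore checked with weight at least $\eta^2(U_i-\eta)$, so the $Q_k$ entry in Table~\ref{tab_gain} is at most $O(\eta)$. It follows that some main $K$ calls with frequency $\Theta(1)$. Betting $A$ is then better than checking it by $\Theta(1)$.

\step{Step 4. In line 3, Player 1 calls with $K$ at frequency $O(\eta)$.}
Suppose that this frequency, $d'$, exceeds a large multiple of $\eta$. An overcall with a card below $K$ loses at least $\Theta(d'\eta^2)$ against $K$ and $A$, and wins $O(\eta^3)$ by Steps 1 and 2. Player 2 therefore makes such overcalls with weight $O(\eps/\eta^3)$.

Let $\pi_2$ be the probability distribution of the cards below $K$ that Player 2 checks. Let $\pi_1$ be that of the cards below $K$ that Player 1 checks and then folds in line 3. Put
\[
V(\pi)=(P+1)\sum_{c<K}\left(1-\pi(c)\right)\beta_3(c)-\beta_3(A).
\]
Up to factors $\Theta(1)$ and errors $O(\eps/\eta)$, calling with $K$ has value $V(\pi_2)$ for Player 1, and value $V(\pi_1)$ for Player 2 after a fold. Since Player 1 calls, $V(\pi_2)\geq-O(\eps/\eta)$, and so
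\begin{equation}
\sum_{c<K}\beta_3(c)\geq\eta^2B_3-O(\eps/\eta).\label{eq_enough}
\end{equation}

We claim that
\[
V(\pi_1)-V(\pi_2)=(P+1)\sum_{c<K}\left(\pi_2(c)-\pi_1(c)\right)\beta_3(c)\geq\Theta(\eta^4).
\]
Player 3 never holds $J'$. The difference $\pi_2-\pi_1$ is $\Theta(1)$ at $J$, and also at $M$ because $m_2>2$. The $Q$s contribute $O(\eta^4)$, so the claim holds if $\beta_3(J)+\beta_3(M)\geq\eta^3$. Otherwise, (\ref{eq_enough}) gives $Z_{n+1}\leq U_3+O(\eta)$, and hence $\beta_3(Q_k)\geq\eta^2\omega/2$ for every $k$, where $\omega=\min_k\omega_3(k)$. Step 3 gives $Y_{n+1}\geq U_2-\eta$. The contribution of the $Q$s to the sum is then at least
\[
\eta^4\omega\left\{\frac{U_2}{2(1+m_2)}-\frac23\sum_k\omega_1(k)-O(\eta)\right\},
\]
which is $\Theta(\eta^4)$ by (\ref{eq_A2}). This proves the claim.

Player 2 therefore calls with $K$ at frequency $1-O(\eps/\eta^4)$. By Table~\ref{tab_gain}, Player 3 then bets cards below $K$ with weight $O(\eps)$, which contradicts (\ref{eq_enough}).

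\step{Step 5. $J$, $J'$ and $M$ are bet with weight $O(\eps)$, condition 1 holds to $O(\eta)$, and $e=e_i^*+O(\eta)$.}
Steps 3 and 4 give $e\leq e_i^*+O(\eta)$, so the first statement follows from Table~\ref{tab_gain}. The catcher calls with frequency $\Theta(1)$, so her call has value at least $-O(\eps)$. In line 1, overcalls with lower cards are negligible, as in Step 4. In every line the value of her call is thus
\[
\Theta(1)\left\{\sum_k\beta_i(Q_k)-\eta^2B_i\right\}+O(\eta^4).
\]
With Step 3, this proves the second statement. Some $Q$ is now bet with weight $\Theta(\eta^2)$, so $e\geq e_i^*-O(\eta)$.

\step{Step 6. $J$, $J'$ and the $Q$s fold.}
A call with $J$ or $J'$ can beat only a bet with $J$. By Step 5, the plays containing such calls have weight $O(\eps)$. Since $\beta_i(A)=\Theta(\eta^2)$, their calling frequencies are $O(\eps/\eta^2)$.

By (\ref{eq_A1}) and Step 5, $\beta_i(Q_n)=\Theta(\eta^2)$. No $Q$ beats this bluff, so the bets that a $Q$ can beat have weight at most $\eta^2(B_i-\Theta(1))$. Set aside the plays of weight $O(\eps)$ in which $J$ or $J'$ overcalls. A call with a $Q$, when nobody has yet called, then has value at most $-\Theta(\eta^2)$. Such calls are therefore made with weight $O(\eps/\eta^2)$. An overcall with a $Q$ can win only after one of the rare calls just considered. It follows that a player loses $O(\eps)$ by changing her strategy so that she always folds the $Q$s.

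\step{Step 7. Condition 2 holds to $O(\eta)$.}
By Step 6, we need only compare betting $Q_k$ with checking and folding it. For Player 1, the latter wins $P$ when both opponents check lower cards, so its value is
\[
P\left\{u_2(J')u_3(J)+\eta^2(Y_k+Z_k)+O(\eta^3)\right\}.
\]
The expressions for the other players are analogous.

With an error of $O(\eps/\eta^2)$, we may assume that a bet with $Q_k$ is called only by $M$, $K$ and $A$. Its value is then a sum over all opposing pairs, which is independent of $k$, less the terms in which an opponent holds $Q_k$. The terms removed for opponent $j$ add up to $P\gamma_{ij}+O(\eta)$ times the weight with which she arrives holding $Q_k$. This weight is $w_j(Q_k)$ if $j>i$, and $u_j(Q_k)$ if $j<i$.

Collect the terms independent of $k$ in $o_i$. The advantage of checking is then $P\eta^2\{G_i(k)+O(\eta)\}$, and condition 2 follows.
\end{proof}

In poker terms, every equilibrium has the same outline. The players bet $A$, balance it with the right total weight of $Q$s, and catch bluffs with $K$. What remains is the choice among the $Q$s.

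\section{A difference equation for the bluffing frequencies}\label{sec_diff}
From now on, implied constants depend only on $P$. For a closed interval $I$, let $[v]_I$ be the point of $I$ nearest to $v$. A \emph{step} is a map of the plane of the form
\begin{equation}
F_{\theta,I}(\xi,q)=\left(\xi+\chi,\ \mu q+(1-\gamma_{31}/g)\chi\right),\qquad\chi=\left[\frac{q-2\xi}{\gamma_{21}}-\theta\right]_I.\label{eq_step}
\end{equation}
We call $\chi$ its \emph{output}. A \emph{word} is a sequence of steps $(\theta_k,I_k)$, $0\leq k\leq n$, and we use the same name for their composition. Its \emph{mass} is $\sum_k\sup_{v\in I_k}|v|$. A word is \emph{playable} if its mass is finite and $I_n=[-H,H]$, with $H$ greater than the mass of the other steps.

\subsection{From words to ranges}
\begin{proposition}\label{prop_word}
From a playable word we can compute admissible data, in polynomial time, such that a known affine function takes every solution of the bluffing problem to a fixed point of the word.
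\end{proposition}

\begin{proof}
Multiplying all $\theta_k$ and $I_k$ by a positive constant only rescales the plane. We may therefore assume that the mass, $T$, is at most a small constant times $\mu^n$.

Write $I_k=[l_k,h_k]$ and $x_k^\circ=-l_k$. With capital letters again denoting partial sums, define $y_k^\circ$ recursively by
\[
X_k^\circ+Y_k^\circ+\gamma_{31}x_k^\circ+gy_k^\circ=1.
\]
This gives $Y^\circ_{n+1}=1-\mu^{n+1}+O(T)\geq1/(2g)$. Take
\begin{gather*}
U_1=X_{n+1}^\circ,\qquad U_2=Y_{n+1}^\circ,\qquad U_3=n+1,\\
\omega_1(k)=h_k-l_k,\qquad\omega_3(k)=5(n+1)-k/\gamma_{23},\\
\gamma_{12}\omega_2(k)=W-(\gamma_{13}-\gamma_{23})\omega_3(k)+X_k^\circ-Y_k^\circ+\gamma_{21}(x_k^\circ-\theta_k),
\end{gather*}
with $W$ so large that every $\omega_2(k)>U_2+1$. These data are admissible. In particular, playability gives $0<U_1<\omega_1(n)$.

Consider any solution. We first show that Players 2 and 3 are indifferent with every $Q$. By (\ref{eq_A2}), no $y_k$ or $z_k$ reaches its upper bound, so $G_2(k)\leq0$ and $G_3(k)\leq0$. Let $\zeta=O(T)$ bound the total contribution of $X_k$ and $x_k$ to either expression, and put $r_k=\zeta-o_3-Y_k$.

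The inequality $G_3(k)\leq0$ gives $gy_k\leq r_k$. Hence $r_{k+1}\geq\mu r_k$ and $r_0\geq Y_n+gy_n\geq U_2$. If $z_k>0$, then $G_3(k)=0$, and so
\[
gy_k\geq r_k-2\zeta\geq\mu^nU_2-2\zeta>0.
\]
Thus $z_k>0$ implies $y_k>0$.

If $z_k=0$ and $k<n$, then $G_2(k+1)\leq G_2(k)-1+2\zeta<0$. This forces $y_{k+1}=0$, and hence $z_{k+1}=0$. Since $U_3>0$, we must have $z_0>0$, and therefore $G_2(0)=0$. Now $G_2(n)\leq0$ gives $Z_n\leq n+2\zeta<U_3$, so $z_n>0$. Every $z_k$ and $y_k$ is therefore positive, and $G_2(k)=G_3(k)=0$ for all $k$.

Put $\chi_k=x_k-x_k^\circ\in I_k$, and define
\begin{align*}
q_k&=o_3+1+(Y_k-Y_k^\circ)+(X_k-X_k^\circ),\\
q_k-2\xi_k&=o_1-o_2+W+(Y_k-Y_k^\circ)-(X_k-X_k^\circ).
\end{align*}
Then $\xi_{k+1}=\xi_k+\chi_k$, and $G_3(k)=0$ gives $q_{k+1}=\mu q_k+(1-\gamma_{31}/g)\chi_k$. Moreover,
\[
G_1(k)=G_1(k)-G_2(k)=q_k-2\xi_k-\gamma_{21}(\chi_k+\theta_k),
\]
so Player 1's condition says that $\chi_k$ is the output in (\ref{eq_step}). Finally, condition 1 gives $(\xi_{n+1},q_{n+1})=(\xi_0,q_0)$.
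\end{proof}

\subsection{Elementary maps}
Let $L=F_{0,\{0\}}=\operatorname{diag}(1,\mu)$, and introduce the coordinates
\[
s=\frac{\mu^{a-1}q-2\xi}{2(1-\rho)},\qquad t=\frac{\mu^{a-1}q-2\rho\xi}{2(1-\rho)}.
\]
By (\ref{eq_const}), the word $F_{\theta,I}L^{a-1}$ is
\begin{equation}
(s,t)\mapsto\left((1+\rho)s-t-\rho\chi,\ \rho s+(1-\rho)\chi\right),\qquad\chi=[s-\theta]_I.\label{eq_block}
\end{equation}
Taking $\theta=0$, and $I=\{0\}$ or $I=\mathbb R$, gives the linear words
\[
D(s,t)=\left((1+\rho)s-t,\ \rho s\right),\qquad\Omega(s,t)=(s-t,\ s).
\]
Here $D=L^a$, and
\begin{equation}
\Omega^6=\mathrm{Id},\qquad(\Omega D)^2=-\rho\,\mathrm{Id}.\label{eq_rel}
\end{equation}
In particular, $L^{-1}=\Omega^5F_{0,\mathbb R}L^{a-2}$ is a word, and hence so is $D^{-1}$.

Following (\ref{eq_block}) by $D^{-1}$ gives the word
\[
E_{\theta,I}(s,t)=(s,t)+[s-\theta]_I\,(\lambda-1,\lambda).
\]
When $I$ is a point, this is a translation. The map $E_{\theta,\mathbb R}$ is $D^{-1}\Omega$ followed by such a translation, so its inverse is a word. The inverse of every $E_{\theta,I}$ is then a word, because
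\[
E_{\theta+\lambda l,(-\infty,0]}\ E_{\theta+\lambda h,[0,\infty)}\ E_{\theta,[l,h]}=E_{\theta,\mathbb R},
\]
where we omit a factor if the corresponding endpoint is infinite. The conjugate $\Omega E_{\theta,I}\Omega^{-1}$ adds $[t-\theta]_I\,(-1,\lambda-1)$ to $(s,t)$.

We now rename $2s$ as $s$, and write $S=(s,t)$ and $\|S\|=|s|+|t|$. We have shown that the \emph{elementary maps}
\begin{equation}
S\mapsto S+(\lambda-1)[s-\theta]_I\,v_1,\qquad S\mapsto S+(\lambda-1)[t-\theta]_I\,v_2,\label{eq_elem}
\end{equation}
and their inverses are words of bounded length, where
\[
v_1=(1,\kappa_1),\quad v_2=(-\kappa_2,1),\quad\kappa_1=\frac{\lambda}{2(\lambda-1)}\leq\frac23,\quad\kappa_2=\frac{2}{\lambda-1}\leq\frac23.
\]
Every translation is a composition of two elementary maps.

We call a composition of elementary maps, with no inverses, \emph{expanding}. \emph{An expanding word is a bijection that never decreases distances.} Indeed, the first map in (\ref{eq_elem}) increases the horizontal distance between two points by some $\tau\geq0$, and decreases their vertical distance by at most $\kappa_1\tau$. The second behaves in the same way with the coordinates exchanged.

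\subsection{Making a word playable}
Our words contain unbounded intervals, and truncating these could create new fixed points. The next lemma prevents this.

\begin{lemma}\label{lem_close}
There is a constant $C_0\geq1$ with the following property. Given a word $\Phi$ and $r>0$, we can compute in polynomial time a playable word $\Psi$ such that every fixed point $S$ of $\Psi$ has $\|S\|\leq C_0r$, and satisfies $\Phi(S)=S$ if $\|\Phi(S)\|\leq r$.
\end{lemma}

\begin{proof}
The word $\Psi$ has three parts, applied in the following order.
\begin{enumerate}
\item The word $\Phi$, with its intervals truncated so that no output changes when $\|S\|\leq C_0r$. Let $T_\Phi$ be its mass.
\item The word $(\Omega D)^{-2m}=(-\lambda)^m\,\mathrm{Id}$, truncated so that no output changes on the ball of radius $r$. Each of its $m$ factors is a fixed linear word, so summing a geometric series gives a mass of $O(\lambda^mr)$.
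\item The word $(\Omega D)^{2m}=(-\rho)^m\,\mathrm{Id}$. Each factor $\Omega D$ has one unbounded interval, at its last step, and its other intervals are $\{0\}$. Number these $2m$ steps from the end, and give the $j$th the interval $[-H_j,H_j]$. We take $H_j$ to be a large constant times $T_j$, the mass of the first two parts plus $\sum_{i>j}H_i$.
\end{enumerate}
This word is playable. We claim that, at a fixed point, the output of each numbered step lies in the interior of its interval. This is true for $j=1$, because $\xi$ returns to its initial value and so the outputs of $\Psi$ sum to zero.

For the induction we need the bound
\begin{equation}
\det\left(\mathrm{Id}-(\Omega D)^jL^p\right)\geq\tfrac12\qquad(j\geq1,\ p\geq0).\label{eq_det}
\end{equation}
For even $j$, (\ref{eq_rel}) shows that the determinant is at least $(1-\rho)^2$. For odd $j$, note that the diagonal entries of $\Omega D$ in the coordinates $(\xi,q)$ are $\pm\rho/(1-\rho)$. The matrix $(\Omega D)^jL^p$ therefore has trace at most $\frac13$ and positive determinant. This proves (\ref{eq_det}).

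Suppose that the claim holds for the first $j$ numbered steps, which therefore act linearly. Write the next one as $S^-\mapsto LS^-+u\chi$, where $\chi=[\ell(S^-)]_{[-H_{j+1},H_{j+1}]}$, and $u$ and $\ell$ are the vector and linear form in (\ref{eq_step}). The powers of $L$ are bounded, so going once round the periodic orbit gives
\[
S^-=Z(LS^-+u\chi)+O(T_{j+1}),\qquad Z=L^p(\Omega D)^j,
\]
for some $p\geq0$. Solving for $S^-$ and using the formula for the determinant of a rank one perturbation, we obtain
\[
\chi-\ell(S^-)=\frac{\det\left(\mathrm{Id}-Z(L+u\ell)\right)}{\det\left(\mathrm{Id}-ZL\right)}\,\chi+O(T_{j+1}).
\]
After a cyclic permutation of factors, these determinants are instances of (\ref{eq_det}) with $j+1$ and $j$. Their ratio is therefore at least a positive constant. If $|\chi|=H_{j+1}$, it follows that $\chi-\ell(S^-)$ is nonzero and has the sign of $\chi$. This contradicts the definition of $\chi$, and proves the claim.

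The third part thus multiplies by $(-\rho)^m$, and a fixed point satisfies
\[
\|S\|=\rho^m\,O\left(\|S\|+T_\Phi+\lambda^mr\right).
\]
For a suitable $m=O(\log(2+T_\Phi/r))$, this gives $\|S\|\leq C_0r$, with $C_0$ independent of $\Phi$ and $r$. The first part then takes $S$ to $\Phi(S)$. If $\|\Phi(S)\|\leq r$, the other two parts cancel.
\end{proof}

\section{Fixed points of the difference equation}\label{sec_fixed}
\subsection{Evaluating a circuit}
\begin{lemma}\label{lem_move}
Let $\mathcal A_0$ and $\mathcal A_1$ be compact sets whose union has diameter at most $d$, where $d\geq1$. Let $b$ be real, and let $W$ be at least a sufficiently large constant times $d+|b|$.
\begin{enumerate}
\item If the sets are separated by a vertical strip of width $\iota>0$, there is an expanding word that fixes $\mathcal A_0$ pointwise and translates $\mathcal A_1$ by $(b,\pm W)$.
\item If they are separated by a horizontal strip, the same holds with the translation $(\mp W,b)$.
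\end{enumerate}
The upper signs apply when $\mathcal A_1$ is to the right or above, respectively. The word has length $O(\log(2+W/\iota))$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal A_1$ is on the right. An elementary map whose transition lies in the strip can fix $\mathcal A_0$, translate $\mathcal A_1$ along $v_1$, and widen the strip by any factor up to $\lambda$. By repeating this we translate $\mathcal A_1$ by $\tau v_1$, for any chosen $\tau>0$. If $\kappa_1\tau>d+1$, the sets are now separated by a horizontal strip, and we can similarly translate $\mathcal A_1$ by $\tau'v_2$. Take
\[
\tau=\frac{b+\kappa_2W}{1+\kappa_1\kappa_2},\qquad\tau'=\frac{W-\kappa_1b}{1+\kappa_1\kappa_2}.
\]
If $\mathcal A_1$ is above a horizontal strip, move it first along $v_2$ and then along $-v_1$, with $\kappa_1$ and $\kappa_2$ exchanged in these formulae. The other cases follow by changing signs.
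\end{proof}

For $k\in\mathbb Z^2$ and $0<\iota<\frac12$, we call $k+[\iota,1-\iota]^2$ a \emph{cell}.

\begin{lemma}\label{lem_circuit}
Given $\iota$ and a Boolean circuit $f:\{0,\dots,2^\nu-1\}^2\to\{0,1\}$, we can compute in polynomial time an expanding word $h$ that acts on each of these cells as a translation. The images of the cells with $f=1$ are separated from those with $f=0$ by both a vertical and a horizontal strip of width one.
\end{lemma}

\begin{proof}
We keep each coordinate of the position of cell $k$ in the form
\[
\text{constant}+\sum_jb_jf_j(k),\qquad|b_j|>\sum_{i<j}|b_i|,
\]
where the $b_j$ are integers and the $f_j$ are Boolean functions. Initially these are the binary expansions of the two coordinates of $k$.

The two values of the leading function in either sum divide the cells into two sets, separated by a strip of width $2\iota$. By Lemma~\ref{lem_move}, we can change its coefficient to $0$ or $1$, whilst making it the leading function in the other coordinate. We call this a \emph{transfer}. We always choose the modulus of the new leading coefficient to exceed the sum of the other moduli by at least three.

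First transfer every term to $t$, and then every term to $s$. We may assume that the circuit consists of negations and of conjunctions of two distinct wires. Negation is free, since $bf_j=b-b(1-f_j)$. To compute $f_i\wedge f_j$, transfer all of the terms to $t$, but leave $f_i$ and $f_j$ in $s$ with coefficient one. The margin of three keeps each leading function separated during this process. We now have
\[
s=\text{constant}+f_i+f_j=\text{constant}+(f_i\wedge f_j)+(f_i\vee f_j).
\]
A vertical strip separates the two values of $f_i\wedge f_j$, so we can transfer this function, and then $f_i\vee f_j$. Returning all of the terms to $s$ completes the gate, and has added two terms.

After the last gate, transfer everything to $t$, leaving only $f$ in $s$. Then move the cells with $f=1$ far enough along $v_1$ to obtain both strips. The number of transfers is at most quadratic in the size of the circuit, including its inputs. Each multiplies our bound on the coefficients by a constant, so all of the numbers have polynomially many bits.
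\end{proof}

The word $h$ computes nothing useful between the cells. We will need only the fact that $h^{-1}$ does not increase distances there, or anywhere else.

\subsection{Proof of Theorem~\ref{thm_hard}}
The following problem is PPAD-hard, \cite{CD}; we use the formulation in \cite[Definition 3.2]{DFS}. A circuit gives each point of $\{0,\dots,2^\nu-1\}^2$ one of three colours. The left edge has colour 1, the rest of the bottom edge has colour 2, and the rest of the boundary has colour 3. We must find a unit square whose corners show all three colours.

Replace the colours by the vectors $(1,0)$, $(0,1)$ and $(-1,-1)$, and let $\phi$ be their bilinear interpolant. On a unit square that misses a colour, $\max(|\phi_1|,|\phi_2|)\geq\frac13$. Put $R=16(2^\nu-1)$. For $k\in\mathbb Z^2$ and $j=1,2$, let $\sigma_j(k)=\pm1$ be the sign of $\phi_j$ at the point of its domain nearest to $k/16$. The boundary conditions allow us to resolve zeros so that
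\begin{equation}
\sigma_j(k)=1\ \text{ if }k_j\leq0,\qquad\sigma_j(k)=-1\ \text{ if }k_j\geq R.\label{eq_bc}
\end{equation}
The sampled values of $\phi_j$ vary by at most $\frac14$ on a block $k+\{0,1\}^2$. It is therefore enough to find a block on which neither $\sigma_1$ nor $\sigma_2$ is constant.

\step{A word that follows the signs.}
Let $m$ be a constant to be chosen, let $\iota=1/(8m)$, and let $\delta>0$ be a small constant. For $0\leq p<m$ and $j=1,2$, apply Lemma~\ref{lem_circuit} to $f=(1+\sigma_j)/2$. By conjugating with a translation, we use the grid shifted by $-(p/m,p/m)$, on a region containing $[-6,R+6]^2$. Let $h$ be the resulting word.

Let $\mathbf e_j$ be the $j$th coordinate vector, and write $2\delta\mathbf e_j=\tau_1v_1+\tau_2v_2$. For $i=1,2$, an elementary map or its inverse, with its transition in the middle of the appropriate strip, translates the images of the cells with $f=1$ by $\tau_iv_i$ and fixes the others. Follow these two maps by a translation through $-\delta\mathbf e_j$, and call the result $\psi$. It moves no point by more than $C_1\delta$, where $C_1$ depends only on $P$.

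Since $h$ is expanding, $h^{-1}\psi h$ also moves no point by more than $C_1\delta$. It moves a point that lies more than $\delta$ inside the cell with index $k$ by exactly $\delta\sigma_j(k)\mathbf e_j$.

Let $\Pi$ be the composition of these $2m$ words, where $m\geq4C_1+3$ and $(2mC_1+1)\delta<\iota$. A point $S\in[-4,R+4]^2$ is within $2\iota$ of a grid line for at most two values of $p$. For every other $p$, the two displacements are exact, and the index of the cell lies in the block $\lfloor S\rfloor+\{0,1\}^2$. If $\sigma_j$ is constant on this block, then
\begin{equation}
\sigma_j\cdot\left(\Pi(S)-S\right)_j\geq(m-2)\delta-4C_1\delta\geq\delta.\label{eq_drift}
\end{equation}
A fixed point of $\Pi$ in $\Sigma=[-3,R+3]^2$ therefore solves our problem. Since $\Pi$ moves every point by less than one, (\ref{eq_bc}) and (\ref{eq_drift}) also show that it maps every point within $\delta$ of $\Sigma$ into $\Sigma$.

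\step{Excluding other fixed points.}
For each side of $\Sigma$, take the elementary map that has its only breakpoint on that side and fixes $\Sigma$. Apply the inverses of these four maps, starting with the two vertical sides.

Let $d_s$ and $d_t$ be the horizontal and vertical distances of a point from $\Sigma$. The first pair of maps changes them to $\rho d_s$ and $d_t'\leq d_t+\frac23(1-\rho)d_s$, which reduces their sum by at least $d_s/4$. The second pair similarly reduces the sum by at least $d_t'/4$. The final sum is thus at most
\[
\tfrac34(\rho d_s+d_t')+\tfrac14\rho d_s\leq\tfrac34(d_s+d_t).
\]
Put $r=2R+6$. Repeating these maps $O(\log r)$ times gives a word $\Xi$ that fixes $\Sigma$ pointwise and takes the ball of radius $C_0r$ to within $\delta$ of $\Sigma$.

The word $\Phi=\Pi\,\Xi$ maps this ball into $\Sigma$, on which $\|S\|\leq r$. Let $\Psi$ be the playable word given by Lemma~\ref{lem_close}. Every fixed point of $\Psi$ is fixed by $\Phi$ and lies in $\Sigma$, so it is fixed by $\Pi$.

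\step{Recovering a solution from the game.}
Apply Proposition~\ref{prop_word} to $\Psi$ and form the ranges of Table~\ref{tab_ranges}. The data have polynomially many bits and do not depend on $\eta$. By Proposition~\ref{prop_poker}, any $\eta^{10}$-equilibrium gives a $\Lambda^C\eta$-solution of the bluffing problem.

Condition 2 of that problem consists of alternatives of two kinds: either $G_i(k)\leq0$ or the variable is at its upper bound, and either $G_i(k)\geq0$ or the variable is zero. From each, select a member that the approximate solution satisfies to within $\Lambda^C\eta$. Together with the bounds and condition 1, these form a system of linear constraints.

The least uniform violation of this system is the value of a linear program of polynomial size. It is therefore either zero or at least $2^{-b}$, where $b$ is a polynomial bound independent of $\eta$ and of our selection. Choose $\eta$, with polynomially many bits, small enough for Proposition~\ref{prop_poker} and so that $\Lambda^C\eta<2^{-b}$. The system is then feasible, and linear programming gives an exact solution of the bluffing problem. This gives a fixed point of $\Psi$, and hence a square with three colours.\qed

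\subsection{Proof of Theorem~\ref{thm_many}}
We first construct a horseshoe, in the sense of \cite{Smale}. Put $t'=t-\kappa_1s$, and for $b=0,1$ let
\[
\mathcal A_b=\{2b\leq s\leq2b+1,\ |t'|\leq1\}.
\]
In the coordinates $(s,t')$, Lemma~\ref{lem_move} gives a word that fixes $\mathcal A_0$ and translates $\mathcal A_1$ by $(-2,W')$, for a constant $W'>0$. In the same coordinates, $D^{-1}\Omega=\operatorname{diag}(\lambda,1)$. For odd $j$ it follows that
\[
(\Omega D)^{2j}(D^{-1}\Omega)^{2j}=-\operatorname{diag}(\Gamma,1/\Gamma),\qquad\Gamma=\lambda^j.
\]
Choose $\Gamma>\max(4,W'+1)$. Composing these two words with a translation gives a fixed word $\Upsilon$ such that
\[
\Upsilon(s,t')=\left(4-\Gamma(s-2b),\ -(t'+bW')/\Gamma\right)\quad\text{on }\mathcal A_b.
\]
The inverse of the first component contracts $[0,3]$ into $(2b,2b+1)$, and the second component contracts $[-1,1]$ into its interior. Each binary string of length $m$ is therefore the itinerary of a fixed point of $\Upsilon^m$. Take $m$ odd. Near each of these $2^m$ points, $\Upsilon^m$ is affine and has two negative eigenvalues.

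It remains to show that each point gives its own component of exact equilibrium solutions. Fix $r$ so that the open ball of radius $r$ contains $\mathcal A_0\cup\mathcal A_1$. Surround the $2^m$ points by disjoint closed balls $\mathcal V$ inside it, on each of which $\Upsilon^m$ is affine and $\|\Upsilon^m\|\leq r$.

For $\|\tau\|\leq(C_0+1)r$, let $\Phi_\tau$ be the word $\Omega^6$, followed by translation through $\tau$, followed by $\Upsilon^m$. Apply Lemma~\ref{lem_close} and Proposition~\ref{prop_word}, using the same truncations and constants for all $\tau$. We obtain words $\Psi_\tau$ and games $\mathcal G(\tau,\eta)$, whose data are uniformly admissible and continuous in $\tau$. The truncated word $\Phi_\tau$ has mass $2^{O(m)}$, so these games have $O(m)$ cards.

At a fixed point of $\Psi_\tau$, the outputs of the first two factors $\Omega$ determine that point linearly. There is thus an affine function $S(\sigma)$ of two of Player 1's betting frequencies in a strategy profile $\sigma$ that recovers the fixed point from any solution of the bluffing problem. Proposition~\ref{prop_poker} and compactness give the following statement. (The offsets are bounded because, by (\ref{eq_A1}), each player both bets and checks some $Q$s.)
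\begin{quote}
$(*)$ If $\eta\to0$, $\tau_\eta\to\tau$, and $\sigma_\eta$ is an equilibrium solution of $\mathcal G(\tau_\eta,\eta)$, then every limit point of $S(\sigma_\eta)$ is fixed by $\Psi_\tau$.
\end{quote}

Fix one of the balls $\mathcal V$, with centre $S^*$, and let $\pi$ be the radial retraction of the plane onto it. Consider the following continuous map on pairs $(\sigma,\tau)$, where $\sigma$ is a mixed strategy profile. It applies to $\sigma$ the map of \cite{Nash} whose fixed points are the equilibria of $\mathcal G(\tau,\eta)$. It replaces $\tau$ by $\pi(S(\sigma))-S(\sigma)$, retracted onto the ball of radius $(C_0+1)r$. By Brouwer's theorem, this map has a fixed point $(\sigma_\eta,\tau_\eta)$.

Let $(S,\tau)$ be any limit point of $(S(\sigma_\eta),\tau_\eta)$ as $\eta\to0$. By $(*)$ and Lemma~\ref{lem_close}, $\|S\|\leq C_0r$, so $\tau=\pi(S)-S$. Then $\Phi_\tau(S)=\Upsilon^m(\pi(S))$ has norm at most $r$, and the same lemma gives $S=\Upsilon^m(\pi(S))$. If $S\neq S^*$, this makes $\pi(S)-S^*$ an eigenvector with a positive eigenvalue, which is impossible. Hence $S(\sigma_\eta)\to S^*$. For small $\eta$ we therefore have $S(\sigma_\eta)\in\mathcal V$, and so $\tau_\eta=0$ exactly.

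For all small $\eta$, each of the $2^m$ balls thus contains $S(\sigma)$ for some equilibrium solution $\sigma$ of the single game $\mathcal G(0,\eta)$. By Lemma~\ref{lem_close}, $\Psi_0$ has no fixed point on the boundaries of the balls. By $(*)$, when $\eta$ is small no equilibrium solution has $S(\sigma)$ on these boundaries. Since $S(\sigma)$ is continuous, there are at least $2^m$ components. Taking $\eta$ rational and adding cards of weight zero gives the result for all large $N$.\qed

\section{Conclusions}\label{sec_conc}
We have shown that one card, one bet and three players are enough for the full computational difficulty of finding an approximate Nash equilibrium, provided that the ranges are arbitrary and the precision is high. This holds at every positive rational pot size, including the standard value $P=3$. We have also shown that the coexistence of solutions found in \cite{B2} can, with suitable ranges, grow exponentially with the size of the deck. Both theorems remain true if the lowest card must be checked and folded, as in \cite{B2}, because these are the only deviations that we considered for a player holding $J$.

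The numerical experiments in \cite{B2} suggest that one natural adjustment rule does not lead the players to equilibrium. Theorem~\ref{thm_hard} gives an obstruction that does not depend on the rule. Unless every problem in PPAD can be solved in polynomial time, no deterministic rule that can be simulated efficiently reaches an $\eps$-equilibrium, for all ranges, in a time polynomial in the size of the input and $\log(1/\eps)$.

Our construction depends on card removal and on cards that are dealt very rarely. We have not shown that the components in Theorem~\ref{thm_many} have noticeably different profits, and we make no claim of hardness when $1/\eps$ is polynomial in $N$. The corresponding questions for the equally weighted deck of \cite{B3}, and for cards dealt independently, are not settled by our argument.

\end{document}
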